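\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Optimality for the $2$:$4$-Proximal Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks can be pruned to $2$:$4$ sparsity with a cubic regularizer whose
proximal operator is a non-convex problem in four variables. K\"ubler et al.\ showed
that this problem is solved exactly by the best of three candidates, one explicit and
two given by convex programs. We give a shorter proof, based on a recursion that
removes one coordinate at a time. It does not order the minimizer, classify its
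support, or use any first-order optimality condition. It covers all inputs, including
ties and zeros, and applies unchanged to $2$:$M$ sparsity. A toy example shows that
the final comparison is needed even when the dense candidate is a strict local minimum.
\end{abstract}

\section{INTRODUCTION}

Current accelerators multiply matrices faster when at most two entries in each group
of four are non-zero. To steer a trained model towards this pattern,
\citet{kubler2025} penalize the products of any three weights in a group and run the
proximal gradient method. Every step then calls for the global minimum of a non-convex
cubic over the non-negative orthant. Their main result, Theorem~7, says that an
algorithm comparing three candidates finds this minimum.\footnote{All statement
numbers and comments refer to the arXiv version of January 2025.}

The original proof first describes the minimizer. It orders the coordinates, lists the
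possible supports with their stationarity equations, and then checks the algorithm on
each support. The contribution of this note is a proof that skips this description and
compares optimal values instead. If a minimizer has a zero coordinate, one swap moves
the zero to the last position and the dimension drops. If it has none, it is feasible
for the convex program of that dimension. Applying this step twice proves the theorem.
A single identity for cubics gives both the feasibility and the convexity of the
programs.

The proofs are in Appendix~\ref{app:proofs}. The main theorem needs only
\ref{app:midpoint}--\ref{app:main}, and no result of \citet{kubler2025} is assumed.

\section{PROBLEM AND RELATED WORK}

\subsection{The Proximal Problem}

Let $\lambda\geq0$ and $r(w):=\sum_{i<j<l}w_iw_jw_l$ for $w\in\R^4$. Given $y\in\R^4$,
the proximal operator asks for a minimizer of $\frac12\|v-y\|^2+\lambda r(|v|)$ over
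$v\in\R^4$, with absolute values taken entrywise. Put $z:=|y|$. As $r$ is symmetric, we
may relabel the coordinates so that $z_1\geq z_2\geq z_3\geq z_4\geq0$. We have
$\|v-y\|\geq\||v|-z\|$, with equality when $v_iy_i\geq0$ for all $i$. It is therefore
enough to solve
\begin{equation}\label{eq:prox}
  \min_{w\in\R^4_+}f(w),\qquad f(w):=\tfrac12\|w-z\|^2+\lambda r(w),
\end{equation}
and to give the result the signs of $y$, counting $0$ as positive.

With $g(w_1,w_2,w_3):=f(w_1,w_2,w_3,0)-\frac12z_4^2$, the subproblems of
\citet{kubler2025} are
\begin{align}
  &\min\{g(w)\mid w\in\R^3_+,\ \nabla^2g(w)\succeq0\},\label{eq:sub3}\\
  &\min\{f(w)\mid w\in\R^4_+,\ \nabla^2f(w)\succeq0\}.\label{eq:sub4}
\end{align}

\subsection{The Existing Proof}

\citet{kubler2025} order the minimizer by an exchange argument (their Lemma~3) and
derive its three possible forms (their Lemma~4). They then treat the $2$-sparse,
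$3$-sparse and dense cases in turn, using first- and second-order conditions. The
feasible sets of \eqref{eq:sub3} and \eqref{eq:sub4} are convex because the Hessians
are affine (their Lemma~5). This is the only earlier proof we know of.
\citet{liu2025} quote the theorem and propose a faster coordinate-wise solver, for
which they show convergence to a critical point.

Our proof keeps three ideas from the original: exchanging coordinates, the sign of the
curvature at an interior minimizer, and the affine Hessian.

\subsection{Symmetric Penalties and Cubic Polynomials}

Exchange arguments are standard for symmetric problems. \citet{beck2016} use them for
sparse projections, and \citet{beck2018} evaluate $\ell_0$ proximal maps over symmetric
sets by comparing support sizes. Passing to a face when no minimizer is interior is a
familiar device in non-convex quadratic programming. For general cubics,
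\citet{ahmadi2022} relate local minima to minimization over the region where the
Hessian is positive semidefinite. Fact~\ref{fact:midpoint} below is classical, and is
the even part of the exact Taylor expansion that they also work with.

\section{A RECURSION FOR THE PROXIMAL OPERATOR}

\subsection{Faces and Curvature}

We first put the subproblems on a common footing. For $k\leq4$ let
\begin{align*}
  V_k&:=\{h\in\R^4\mid h_i=0\text{ for all }i>k\},\qquad F_k:=V_k\cap\R^4_+,\\
  K_k&:=\{w\in F_k\mid h^\top\nabla^2f(w)h\geq0\text{ for all }h\in V_k\}.
\end{align*}
Problem \eqref{eq:prox} minimizes $f$ over $F_4$, and \eqref{eq:sub4} minimizes it over
$K_4$. Since $g$ is the restriction of $f$ to $V_3$ up to a constant, \eqref{eq:sub3}
minimizes $f$ over $K_3$.

The sets $F_k$ and $K_k$ are closed, and they contain $0$ because $\nabla^2f(0)=I$. On
all of them $f(w)\geq\frac12\|w-z\|^2$, so $f$ attains its minimum on each. To pass
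between curvature and function values we use the following identity.

\begin{fact}[Midpoint identity]\label{fact:midpoint}
For all $w,h\in\R^4$,
\begin{equation}\label{eq:midpoint}
  f(w+h)+f(w-h)-2f(w)=h^\top\nabla^2f(w)h.
\end{equation}
\end{fact}

\subsection{Solution in the 2:4 Case}

The main step trades the problem on one face for one subproblem and the problem on the
next smaller face.

\begin{lemma}[Removing one coordinate]\label{lem:recursion}
For $1\leq k\leq4$,
\[
  \min_{F_k}f=\min\Big\{\min_{K_k}f,\ \min_{F_{k-1}}f\Big\}.
\]
\end{lemma}

Two such steps lead from $F_4$ to $F_2$, where the regularizer vanishes. What remains is
exactly the comparison made by Algorithm~\ref{alg:enum}.

\begin{theorem}[K\"ubler et al.]\label{thm:main}
Let $\lambda\geq0$ and $z_1\geq z_2\geq z_3\geq z_4\geq0$.
\begin{enumerate}
\item[(a)] The output of Algorithm~\ref{alg:enum} is a global minimizer of
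\eqref{eq:prox}, whichever solutions of the subproblems are chosen and however ties are
broken.
\item[(b)] Each of \eqref{eq:sub3} and \eqref{eq:sub4} has a convex feasible set, on
which its objective is convex.
\end{enumerate}
\end{theorem}

\begin{algorithm}[ht]
\caption{\textsc{ProxEnumerate} of \citet{kubler2025}}\label{alg:enum}
\begin{algorithmic}[1]
\State Set $w^{(2)}=(z_1,z_2,0,0)$.
\State Solve \eqref{eq:sub3} and append a zero to obtain $w^{(3)}$.
\State Solve \eqref{eq:sub4} to obtain $w^{(4)}$.
\State Output one of $w^{(2)},w^{(3)},w^{(4)}$ with the smallest value of $f$.
\end{algorithmic}
\end{algorithm}

\subsection{Extension to \texorpdfstring{$N$:$M$}{N:M} Sparsity}

The recursion does not depend on the size of a group. Let $2\leq N<M$ and
$z_1\geq\dots\geq z_M\geq0$. Replace $r$ by the elementary symmetric polynomial of
degree $N+1$ on $\R^M$, and define $f$, $V_k$, $F_k$ and $K_k$ as before.

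\begin{corollary}[General patterns]\label{cor:nm}
For each $k=N+1,\dots,M$ choose a minimizer of $f$ over $K_k$. The best among these
points and $(z_1,\dots,z_N,0,\dots,0)$ minimizes $f$ over $\R^M_+$. If $N=2$, all the
subproblems are convex. If $N\geq3$ and $\lambda>0$, none of $K_{N+1},\dots,K_M$ is
convex.
\end{corollary}

Hence $M-2$ convex programs evaluate the $2$:$M$ operator. \citet{kubler2025} remark
that their convexity argument does not extend to higher degrees. The corollary shows
that convexity itself fails there, although the enumeration remains correct.

\section{TOY EXAMPLE}

A footnote in \citet{kubler2025} suggests that the comparison in line~4 can be skipped
when $w^{(4)}$ is a local minimum of $f$. That would shorten the algorithm, but it is
not valid. Take
\[
  \lambda=1,\qquad t=\tfrac{12}{25},\qquad z_1=\dots=z_4=t+3t^2,\qquad u=(t,t,t,t).
\]
Every partial derivative of $f$ at $u$ equals $t-z_1+3t^2=0$. The Hessian at $u$ has
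diagonal entries $1$ and off-diagonal entries $2t$, so its eigenvalues $1+6t$ and
$1-2t$ are positive. Thus $u$ is a strict local minimum, and it solves \eqref{eq:sub4}
by Theorem~\ref{thm:main}(b). However,
\[
  f(u)-f(w^{(2)})=(18t^4+4t^3)-(t+3t^2)^2=t^2(9t^2-2t-1)=\tfrac{71}{625}\,t^2>0 .
\]

The example also shows why optimal values are easier to handle than optimal points. The
output lies in $F_3$, and it is non-zero because $f(w^{(2)})<f(0)$. Since all $z_i$ are
equal, reversing its coordinates gives a global minimizer that is not in descending
order. So with ties, the ordering in Lemma~3 of \citet{kubler2025} holds for some
minimizer, as their proof shows, but not for every one. Neither observation affects the
truth of their Theorem~7.

\section{Discussion}

The algorithm and its guarantee are due to \citet{kubler2025}, and their proof is
already elementary. We have shown that much of it can be removed. One transposition
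replaces the ordering of the minimizer, and one recursion replaces the classification
of supports and the three separate verifications. Stationarity equations and
multipliers are never used. The original classification assumes $z_4>0$ and sets ties
aside, whereas the recursion needs no such provision.

The original stationarity analysis remains useful for other purposes, such as its
necessary conditions on $\lambda$ for a sparse solution. We also do not address the
separate conjecture of \citet{kubler2025} on solving the subproblems by projected
gradient descent.

\section*{Impact Statement}

This note concerns the proof of an existing guarantee and introduces no new pruning
method.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Fact~\ref{fact:midpoint}}\label{app:midpoint}
\begin{proof}
The polynomial $f$ has degree at most three, so it equals its third-order Taylor
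expansion at $w$. In $f(w+h)+f(w-h)$ the terms of degree one and three in $h$ cancel,
and those of degree zero and two double.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:recursion}}\label{app:recursion}
\begin{proof}
Both $K_k$ and $F_{k-1}$ are subsets of $F_k$, which gives ``$\leq$''. For ``$\geq$'',
let $w$ minimize $f$ over $F_k$.

If $w_i=0$ for some $i\leq k$, swap coordinates $i$ and $k$ to obtain $w'\in F_{k-1}$.
The function $f(w)+\langle z,w\rangle$ is symmetric in the coordinates of $w$, so
\[
  f(w)-f(w')=\langle z,w'-w\rangle=(z_i-z_k)w_k\geq0 .
\]

Otherwise $w\pm h\in F_k$ for all sufficiently small $h\in V_k$. By minimality, the left
side of \eqref{eq:midpoint} is non-negative for these $h$. The right side is homogeneous
in $h$, so it is non-negative on all of $V_k$. Thus $w\in K_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
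(a) On $F_2$ we have $f(w)=\frac12\|w-z\|^2$, which is smallest at $w^{(2)}$.
Lemma~\ref{lem:recursion} with $k=4$ and $k=3$ gives
\[
  \min_{F_4}f=\min\Big\{\min_{K_4}f,\ \min_{K_3}f,\ \min_{F_2}f\Big\}
  =\min\big\{f(w^{(4)}),f(w^{(3)}),f(w^{(2)})\big\}.
\]

(b) The Hessian of a cubic is affine in $w$, so $K_k$ is cut out of $V_k$ by affine
inequalities and is convex. For $u,v\in K_k$, apply \eqref{eq:midpoint} with
$w=\frac{u+v}2\in K_k$ and $h=\frac{u-v}2\in V_k$ to get
$f(u)+f(v)\geq2f(\frac{u+v}2)$. Being continuous and midpoint convex on $K_k$, the
function $f$ is convex there.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nm}}
\begin{proof}
We still have $\nabla^2f(0)=I$ and $f(w)\geq\frac12\|w-z\|^2$ on $\R^M_+$, so all the
minima exist. For $N=2$, the proofs above apply with $M$ in place of $4$, using the
recursion for $k=M,\dots,3$.

Let $N\geq3$. The swap in \ref{app:recursion} is unchanged. In the other case, for each
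$h\in V_k$, Taylor's formula and minimality give
\[
  h^\top\nabla^2f(w)h=\lim_{s\to0}\frac{f(w+sh)+f(w-sh)-2f(w)}{s^2}\geq0 .
\]
So the recursion holds for $k=M,\dots,N+1$. On $F_N$ the regularizer vanishes and
$(z_1,\dots,z_N,0,\dots,0)$ is optimal. This proves the first claim.

Finally, let $N\geq3$, $\lambda>0$ and $k\geq N+1$, and write $e_l$ for the unit vectors.
The diagonal entries of $\nabla^2f(w)$ equal $1$. For $i\neq j$, the $(i,j)$ entry is
$\lambda$ times the elementary symmetric polynomial of degree $N-1\geq2$ in the
coordinates other than $i$ and $j$. Hence the Hessian is $I$ at the points
$(N-1)a\,e_l$ with $a>0$ and $1\leq l\leq N-1$, and these points lie in $K_k$. At their
average $w=a(e_1+\dots+e_{N-1})$, the direction $h=e_N-e_{N+1}\in V_k$ gives
\[
  h^\top\nabla^2f(w)h=2-2\lambda a^{N-1},
\]
which is negative for large $a$. Then $w\notin K_k$, so $K_k$ is not convex.
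\end{proof}

\end{document}
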